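# A Short Proof of the Error Bound for Distributional Off-Policy Evaluation via Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi, Bai, Wang and Wang (2025) bound the supremum Wasserstein error of a Wasserstein GAN estimator of a multivariate return distribution. Their argument rests on high-order approximation theorems for deep networks and a new concentration inequality for dependent data. We give a self-contained proof that needs neither. Piecewise linear interpolation shows that a finite family of hat functions detects the Bellman error. Carathéodory's theorem then gives a discrete distribution whose Bellman error vanishes on this family. Azuma's inequality and a union bound control the sampling error. The proof also removes the smoothness assumption on the true generator and lowers the logarithmic factor from $\log^2$ to $\log^{3/2}$. We make explicit a lower bound on the size of the discriminator, which the original argument needs and without which the printed statement is false.

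**Keywords:** Distributional reinforcement learning; Off-policy evaluation; Wasserstein metric; Carathéodory's theorem

## 1 Introduction

Batch reinforcement learning seeks to assess a target policy from trajectories that another policy has produced. When risk or several competing outcomes matter, the object of interest is the joint law of a vector of discounted returns. Qi et al. (2025), hereafter QBWW, estimate this law by a game between two ReLU networks. Their main result, Theorem 3, concerns $N$ trajectories of length $T$. It states that for large $NT$, with probability at least $1-1/(NT)$,

$$\sup_{s,a}W_1\big(Y^\pi(s,a),\widehat{\mathbb G}(\mathbf Z,s,a)\big)\lesssim\sqrt m\,\xi_{NT}^{1/2}\log^2(NT),\qquad \xi_{NT}=\max\Big\{(NT)^{-\frac{2\beta}{2\beta+d_{\mathbb G}}},(NT)^{-\frac{2\theta}{2\theta+d_h}}\Big\}.\tag{1}$$

Here $m$ is the dimension of the reward. The pairs $(\beta,d_{\mathbb G})$ and $(\theta,d_h)$ give the smoothness and the number of active arguments of the true generator and of the optimal discriminators.

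Their proof has three substantial ingredients. The first is the approximation theorem of Schmidt-Hieber (2020), which emulates local Taylor polynomials by deep multiplication networks. The second is a Lipschitz bound for the approximating networks, for which they invoke Haas and Richter (2020, Lemma B.3). The third is their own concentration inequality for empirical processes of non-stationary chains.

This paper proves (1) without any of the three. The main observation is that the true generator need not be approximated at all. It suffices to exhibit some network with small Bellman error, and this amounts to matching finitely many moments. The only functions we construct are sums of hats and sums of ramps, both of bounded depth.

### 1.1 Related Work

We keep the outer frame of QBWW, which bounds the loss by the Bellman error and compares the estimator with one good network. Lemma 1 below is their Theorem 1, and we reprove it by the contraction argument of Bellemare et al. (2017). Numbered references to QBWW are to their manuscript. Our comparison is based on its main text, as its appendix was not available to us. We know of no other proof of (1). The bounds of Wu et al. (2023), Hong et al. (2025) and Kuang et al. (2026) concern different estimators.

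The individual tools are known. Moment matching by Carathéodory's theorem is the classical route to Tchakaloff's quadrature theorem (Bayer and Teichmann, 2006). Yang et al. (2022) generate discrete laws with steep ramps. Huang et al. (2022) apply that construction to the empirical law of a sample, which is unavailable here because returns are not observed. Our interpolant is the one on the Kuhn triangulation, used for ReLU networks by Yarotsky (2018) and Hong and Kratsios (2024), and we write it as a Lovász (1983) extension. The martingale argument is standard for Markov chains (Paulin, 2015), and the count of sparse networks follows Schmidt-Hieber (2020). Our contribution is the reduction in Lemma 2 and its use for both players in Lemma 3.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results and Section 5 concludes. The appendix contains all proofs.

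## 2 Preliminaries and a Motivating Example

### 2.1 Problem Formulation and Notations

As in QBWW, the state space $\mathcal S\subset\mathbb R^p$ and the action space $\mathcal A\subset\mathbb R$ are finite. Write $\mathcal X=\mathcal S\times\mathcal A$, $X_t=(S_t,A_t)$ and $n=NT$. The following assumption collects their Assumptions 1–3.

**Assumption 1.** *Given the history up to $X_t$, the state $S_{t+1}$ has law $P(\cdot\mid X_t)$, and the reward is $R_t=r(X_t,S_{t+1})\in[-R_{\max},R_{\max}]^m$. The data are $N$ i.i.d. trajectories $(X_{i,t},R_{i,t},S_{i,t+1})_{0\le t<T}$ generated by a stationary policy $b$.*

Fix a stationary target policy $\pi$ and $\gamma\in[0,1)$. Let $\eta_x$ be the law of the return $Y^\pi(x)=\sum_{t\ge0}\gamma^tR_t$ under $\pi$ when $X_0=x$. Let $\bar d_T^b(x)=T^{-1}\sum_{t<T}\Pr^b(X_t=x)$.

Lipschitz norms are Euclidean, and $W_1(\mu,\nu)=\sup_{\|f\|_{\rm Lip}\le1}\int f\,d(\mu-\nu)$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed quantities in the assumptions, but not on $N$, $T$ or the networks under consideration.

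### 2.2 A Motivating Example

Let the states be i.i.d. uniform on $\{0,1\}$, with $R_t=S_{t+1}$ and $\gamma=1/3$. The return has a Cantor distribution. Its support is disconnected, so no continuous map generates it from uniform noise on a cube. An argument that approximates a smooth true generator therefore misses this two-state model. The argument below covers it.

## 3 Distributional Off-Policy Evaluation via Wasserstein GANs

### 3.1 Distributional Bellman Equation

Let $F\ge1$ be the bound imposed on network outputs, and put

$$B=\max\{F,R_{\max}/(1-\gamma)\},\qquad Q=[-B,B]^m,\qquad\mathcal U=Q\times\mathcal X.$$

Then $r(x,s')+\gamma Q\subset Q$. For $h:\mathcal U\to\mathbb R$ and a family $\mu=(\mu_x)$ of laws on $Q$, define

$$\overline W(h,\mu)=\sum_x\bar d_T^b(x)\Big\{\sum_{s',a'}P(s'|x)\pi(a'|s')\int h\big(r(x,s')+\gamma y,x\big)\,\mu_{s',a'}(dy)-\int h(y,x)\,\mu_x(dy)\Big\}.$$

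The *Bellman error* of $\mu$ is $W^*(\mu)=\sup_{\|h\|_{\rm Lip}\le1}\overline W(h,\mu)$. Lipschitz functions extend with the same constant, so it is immaterial whether $h$ is defined on $\mathcal U$ or on the whole space.

The functional $\overline W$ is linear in $h$, vanishes on constants, and satisfies

$$|\overline W(h,\mu)|\le2\|h\|_\infty,\qquad\overline W(h,\mu)\le\|h\|_{\rm Lip}W^*(\mu),\qquad\overline W(h,\eta)=0.\tag{2}$$

The last identity is the Bellman equation: the return is $R_0$ plus $\gamma$ times the return from $X_1$.

We call the functions $h(\cdot,x)$ the *sections* of $h$. Fix $\Delta>0$ such that distinct points of $\mathcal X$ are at least $\Delta$ apart. On $\mathcal U$ we then have

$$\|h\|_{\rm Lip}\le\max_x\|h(\cdot,x)\|_{\rm Lip}+2\|h\|_\infty/\Delta.\tag{3}$$

### 3.2 ReLU Neural Networks

Let $\sigma(t)=\max(t,0)$ and $\sigma_v(u)=\sigma(u-v)$, applied coordinatewise. The class $\mathcal R(L,\mathbf p,\mathsf s)$ consists of the maps

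$$u\mapsto W^{(L)}\sigma_{v^{(L)}}W^{(L-1)}\cdots\sigma_{v^{(1)}}W^{(0)}u$$

with width vector $\mathbf p$, at most $\mathsf s$ nonzero parameters, all parameters in $[-1,1]$, and all outputs bounded by $F$. Inputs lie in $\mathbb R^m\times\mathbb R^{p+1}$. The $\mathbb R^m$-valued generators and the real-valued discriminators form the classes

$$\mathcal R_G=\mathcal R(L_{\mathbb G},\mathbf p_{\mathbb G},s_{\mathbb G}),\qquad\mathcal R_D=\{h\in\mathcal R(L_h,\mathbf p_h,s_h):\|h\|_{\rm Lip}\le1\}.$$

In $\overline W$ and $W^*$, a generator $\mathbb G$ stands for the family of laws of $\mathbb G(\mathbf Z,x)$, where $\mathbf Z$ is uniform on $[0,1]^m$.

### 3.3 Estimation

Let $\mathbf Z_{i,t}$ and $\widetilde{\mathbf Z}_{i,t}$ be independent copies of $\mathbf Z$, independent of the data. Put

$$\psi_{i,t}=\sum_a\pi(a|S_{i,t+1})\,h\big(R_{i,t}+\gamma\mathbb G(\mathbf Z_{i,t},S_{i,t+1},a),X_{i,t}\big)-h\big(\mathbb G(\widetilde{\mathbf Z}_{i,t},X_{i,t}),X_{i,t}\big).$$

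The average $\widehat W(h,\mathbb G)=n^{-1}\sum_{i,t}\psi_{i,t}$ has mean $\overline W(h,\mathbb G)$. The estimator $\widehat{\mathbb G}$ of QBWW is any minimizer over $\mathcal R_G$ of $W_n(\mathbb G)=\sup_{h\in\mathcal R_D}\widehat W(h,\mathbb G)$.

## 4 Statistical Analysis

Fix $\theta\ge1$ and an integer $d_h\ge1$, and put $M=n^{d_h/(2\theta+d_h)}$. Let $\xi$ be any number with $M/n\le\xi\le1$. The choice $\xi=\xi_{NT}$ is allowed for all $\beta$ and $d_{\mathbb G}$.

**Assumption 2.** *For all $x$, $\bar d_T^b(x)\ge p_{\min}>0$.*

**Assumption 3.** *There are a law $d^b$, a function $\phi$ and $\rho\in(0,1)$ such that the $t$-step kernel of the behavior chain satisfies $\|p_t^b(\cdot|x)-d^b\|_{TV}\le\phi(x)\rho^t$ for all $x$ and $t\ge0$.*

**Assumption 4.** *Each $\eta_x$ is supported in $[-F,F]^m$. For every $\mathbb G\in\mathcal R_G$, the supremum $W^*(\mathbb G)$ is attained by a 1-Lipschitz $\tilde h$ whose sections each depend on at most $d_h$ coordinates. If $\theta>1$, the first partial derivatives of these sections are Hölder on $Q$, with exponent $\alpha=\min(\theta-1,1)$ and a fixed constant.*

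**Assumption 5.** *Both architectures have hidden widths at least $M$, depth $L_*\le L\lesssim\log n$, and sparsity $M\lesssim\mathsf s\lesssim n\xi\log n$. Here $L_*$ is a constant determined in Appendix A.3.*

Assumptions 2 and 3 are Assumptions 4 and 5 of QBWW. Assumption 4 follows from their Assumptions 6 and 7(a). Indeed, their true generator is bounded by $K\le F$, and a bounded $C^\theta$ norm gives the stated Hölder condition. We read their smoothness condition as holding on the cube $Q$ where discriminators are evaluated. Their "argmin" becomes "argmax" on replacing $h$ by $-h$.

Assumption 5 follows from their Assumption 7, except for the lower bounds $L_h\ge L_*$ and $s_h\gtrsim M$. The printed assumption bounds $L_h$ and $s_h$ only from above, which cannot suffice.

**Example 1.** *Take one state, one action, $m=1$, $\gamma=1/2$, $r\equiv R_{\max}=1/2$ and $F=1$, so that the return is $1$. Every generator satisfies $r+\gamma\mathbb G\ge\mathbb G$, so $\tilde h(y)=y$ is always optimal. All the printed assumptions can therefore be met with $s_h\le L_h$. In that case some weight matrix of each discriminator vanishes, so $W_n\equiv0$. Thus $\mathbb G\equiv0$ is a minimizer, and its error is $1$.*

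Corollary 1 of QBWW tacitly needs such lower bounds. Ours are weaker than those in the approximation theory it relies on, which asks for depth of order $\log n$ and sparsity of order $M\log n$ (Haas and Richter, 2020, Lemma 3.1).

In the four lemmas below, Assumptions 1–5 are in force and $n$ is sufficiently large.

**Lemma 1.** *For every family $\mu$ of laws on $Q$, $\ \max_xW_1(\eta_x,\mu_x)\lesssim W^*(\mu)/\{p_{\min}(1-\gamma)\}$.*

We next replace the supremum in $W^*$ by finitely many tests. For a small constant $c\in(0,1]$, fixed in Appendix A.3, put

$$d=\min(d_h,m),\qquad q=\lfloor(cM)^{1/d}\rfloor,\qquad J=q^d,\qquad\delta=B/q.$$

Define the hat function

$$\Lambda(u)=\sigma\big(1-\max(0,u_1,\dots,u_d)+\min(0,u_1,\dots,u_d)\big).$$

Let $\mathcal H$ consist of the $O(J)$ functions $y\mapsto\Lambda(y_D/\delta-k)$, where $D$ is a set of $d$ coordinates and $k\in\{-q,\dots,q\}^d$.

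**Lemma 2.** *For every $\mathbb G\in\mathcal R_G$ there is $v:\mathcal U\to\mathbb R$ with $\|v\|_\infty=O(1)$ and*

$$W^*(\mathbb G)\le2\overline W(v,\mathbb G)+O(\xi^{1/2}).$$

*The sections of $v$ are $\sqrt d$-Lipschitz and are linear combinations of $\mathcal H$ with $O(1)$ coefficients.*

This lemma serves both players. A constant multiple of $v$ is a discriminator. Also, a generator whose Bellman residual vanishes on the hats has small Bellman error.

**Lemma 3.** *(a) There is a constant $C$ such that every $\mathbb G\in\mathcal R_G$ admits $h\in\mathcal R_D$ with $W^*(\mathbb G)\le C\,\overline W(h,\mathbb G)+O(\xi^{1/2})$.*

*(b) There is $\mathbb G_0\in\mathcal R_G$ with $W^*(\mathbb G_0)\lesssim\xi^{1/2}$.*

The lower bounds on $L_h$ and $s_h$ are needed only for part (a). If one instead postulates the discriminator approximation bound in Corollary 1 of QBWW, part (a) is immediate and the rest of our proof is unchanged.

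**Lemma 4.** *With probability at least $1-1/n$,*

$$e_n:=\sup_{h\in\mathcal R_D,\ \mathbb G\in\mathcal R_G}\big|\widehat W(h,\mathbb G)-\overline W(h,\mathbb G)\big|\lesssim\xi^{1/2}\log^{3/2}n.$$

These lemmas give the main result.

**Theorem 1.** *Under Assumptions 1–5, for sufficiently large $n=NT$, with probability at least $1-1/n$,*

$$\max_{x\in\mathcal X}W_1\big(Y^\pi(x),\widehat{\mathbb G}(\mathbf Z,x)\big)\lesssim\xi^{1/2}\log^{3/2}n.$$

Taking $\xi=\xi_{NT}$ gives (1) for all $\beta,d_{\mathbb G},\theta,d_h$. This includes the stated dependence on $m$, since for large $n$ the spare factor $\log^{1/2}n$ exceeds our implied constant. As in QBWW, either $N$ or $T$ may stay bounded, and the chain need not start in stationarity.

For $\theta>1$, Assumption 4 is restrictive, as is the original assumption, because optimal discriminators often have kinks. For $\theta=1$ and $d_h=m$, the required $\tilde h$ always exists by the Arzelà–Ascoli theorem. With $\xi=M/n$, Theorem 1 then gives the rate $n^{-1/(m+2)}\log^{3/2}n$ with no smoothness assumption. This covers the example of Section 2.2.

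## 5 Conclusion

The error bound of QBWW follows from linear interpolation, moment matching and a martingale inequality. Smoothness of the true generator plays no role, and networks of bounded depth suffice. The proof uses the finiteness of $\mathcal S\times\mathcal A$, which is part of the original setting. Continuous state spaces would need further arguments.

## Appendix: Proofs

We use the following two classical results.

**Carathéodory's theorem.** *A point in the convex hull of a subset of $\mathbb R^k$ is a convex combination of at most $k+1$ points of that subset.* Consequently, for any law on a compact set and any $k$ continuous functions, some law with at most $k+1$ atoms in that set gives these functions the same integrals. This holds because the vector of integrals lies in the compact convex hull of the range.

**Azuma's inequality** (Azuma, 1967). *If $D_1,\dots,D_n$ are martingale differences with $|D_j|\le C$, then $\Pr(|\sum_jD_j|\ge nu)\le2\exp\{-nu^2/(2C^2)\}$ for all $u>0$.*

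### A.1 Proof of Lemma 1

Let $E=\max_xW_1(\eta_x,\mu_x)$. Since $Q$ is compact, there are $x$ and a 1-Lipschitz $f$ with $f(0)=0$ such that $E=\int f\,d(\eta_x-\mu_x)$. By (3), the function $h(y,x')=f(y)\mathbf 1\{x'=x\}$ has Lipschitz norm $O(1)$. Each map $y\mapsto f(r(x,s')+\gamma y)$ is $\gamma$-Lipschitz, so its integrals under $\mu_{s',a'}$ and $\eta_{s',a'}$ differ by at most $\gamma E$. By (2),

$$W^*(\mu)\gtrsim\overline W(h,\mu)-\overline W(h,\eta)\ge\bar d_T^b(x)(E-\gamma E)\ge p_{\min}(1-\gamma)E.\qquad\square$$

### A.2 Proof of Lemma 2

Take $\tilde h$ from Assumption 4 and subtract a constant so that $\|\tilde h\|_\infty\le\operatorname{diam}\mathcal U$. Regard a section of $\tilde h$ as a 1-Lipschitz function $f$ of $d$ coordinates, and define

$$If(y)=\int_0^1f\big(\delta\lfloor y/\delta+\tau\mathbf 1\rfloor\big)\,d\tau=\sum_{k\in\{-q,\dots,q\}^d}f(\delta k)\,\Lambda(y/\delta-k),$$

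where the floor is coordinatewise. The two expressions agree because $\Lambda(u)$ is the length of $\{\tau\in[0,1):u+\tau\mathbf 1\in[0,1)^d\}$. The first gives $\|If\|_\infty\le\|f\|_\infty$ and $\|If-f\|_\infty\le\sqrt d\,\delta$.

For $y$ outside finitely many hyperplanes, the coordinates of the floor jump at distinct values of $\tau\in(0,1)$. A small change in $y_j$ moves only the $j$th jump. Hence

$$\partial_jIf(y)=\{f(\delta k+\delta\mathbf e_j)-f(\delta k)\}/\delta\tag{4}$$

for some edge $[\delta k,\delta k+\delta\mathbf e_j]$ of the grid cell containing $y$. In particular, $If$ is $\sqrt d$-Lipschitz.

Let $v$ be obtained by applying $I$ to every section of $\tilde h$. Then

$$W^*(\mathbb G)=\overline W(v,\mathbb G)+\overline W(\tilde h-v,\mathbb G).$$

It suffices to bound the last term by $\frac12W^*(\mathbb G)+O(\xi^{1/2})$.

If $\theta=1$, then (2) bounds it by $2\sqrt d\,\delta\lesssim M^{-1/d_h}=(M/n)^{1/2}\le\xi^{1/2}$.

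If $\theta>1$, then (4) and the mean value theorem give $|\partial_j(f-If)|\lesssim\delta^\alpha$ almost everywhere. By (3), $\|\tilde h-v\|_{\rm Lip}\lesssim\delta^\alpha+\delta$, so this norm is at most $1/2$ for large $n$. Then (2) bounds the term by $\frac12W^*(\mathbb G)$. $\square$

### A.3 Proof of Lemma 3

We first record how to fit a function into the prescribed architectures. Call a function *small* if a ReLU network computes it with $O(1)$ layers and $O(J)$ nonzero parameters, each of size $O(n^2)$, where the constants do not depend on $c$.

**Claim.** *Let $f_x$, $x\in\mathcal X$, be small functions on $Q$ with all outputs bounded by $F$. If $c$ is small enough and $L_*$ is large enough, every class $\mathcal R(L,\mathbf p,\mathsf s)$ that satisfies Assumption 5 and has the matching output dimension contains a function $f$ with sections $f_x$. Moreover, $\|f\|_{\rm Lip}\lesssim1+\max_x\|f_x\|_{\rm Lip}$.*

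*Proof.* For $\lambda\ge0$, the map $[t]_\lambda=\sigma(t+\lambda)-\sigma(t-\lambda)-\lambda$ clips each coordinate to $[-\lambda,\lambda]$. Put

$$\chi_x(x')=\sigma\big(1-2\|x'-x\|_1/\Delta\big),\qquad f(y,x')=\sum_{x\in\mathcal X}\big[f_x([y]_B)\big]_{F\chi_x(x')}.$$

At most one $\chi_x$ is nonzero at any point, and $\chi_x(x)=1$. So $f$ has the required sections, is bounded by $F$, and has the stated Lipschitz norm on the whole space. Subnetworks can be joined and aligned through identity layers $t=\sigma(t)-\sigma(-t)$, and constants come from the unit $\sigma(0+1)$. Hence $f$ is small. Let $\ell$ be its number of hidden layers.

For large $n$, its parameters are at most $J^\kappa$ in size, where $\kappa=\lceil3(2\theta+d_h)/d_h\rceil$. Divide every weight matrix by $J^\kappa$ and the $l$th bias vector by $J^{\kappa l}$. All parameters now lie in $[-1,1]$, and the output is divided by $J^{\kappa(\ell+1)}$. Restore it by applying $\kappa(\ell+1)$ times the map

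$$t\mapsto Jt=\sum_{j=1}^J\{\sigma(t)-\sigma(-t)\},$$

again joined through identity layers. Each application uses $O(J)$ weights equal to $\pm1$.

The depth is still bounded by a constant, which we take as $L_*$. Padding to depth $L$ with identity layers costs $O(\log n)=o(J)$ weights. The numbers of nonzero parameters and of units in use are thus $O(J)$. Since $J\le cM$, both are at most $\min(M,\mathsf s)$ for small $c$. $\square$

We apply the claim to two families of small functions, and fix $c$ and $L_*$ to suit both.

*Part (a).* Take $v$ from Lemma 2. Maxima and minima of $d+1$ numbers are computed by fixed ReLU networks, so the sections of $v$ are small. They are also bounded and Lipschitz with constants $O(1)$. Scale $v$ by a constant so that it is bounded by $F$, apply the claim, and divide the last weight matrix by a constant to make the network 1-Lipschitz. The result is $h\in\mathcal R_D$ with $v=C'h$ on $\mathcal U$ for a constant $C'>0$. Lemma 2 gives (a).

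*Part (b).* Consider the $O(J)$ continuous functions

$$y\mapsto g(y),\qquad y\mapsto g\big(r(x',s')+\gamma y\big),\qquad g\in\mathcal H,\ x'\in\mathcal X,\ s'\in\mathcal S.$$

For each $x$, Carathéodory's theorem gives a law $\mu_x$ with $O(J)$ atoms in $[-F,F]^m$ that integrates all of them as $\eta_x$ does. Therefore

$$\overline W(v,\mu)=\overline W(v,\eta)=0\quad\text{whenever all sections of }v\text{ lie in }\operatorname{span}\mathcal H.\tag{5}$$

Let $\mu_x$ have atoms $y_0,\dots,y_k$ with masses $w_0,\dots,w_k$, and put $u_j=w_0+\dots+w_{j-1}$. Define the small function

$$f_x(z)=y_0+\sum_{j=1}^k(y_j-y_{j-1})\min\big\{1,\sigma\big(n^2(z_1-u_j)\big)\big\}.$$

The ramps are nonincreasing in $j$, so $f_x(z)$ is a convex combination of the atoms and is bounded by $F$. If the ramps were replaced by the indicators $\mathbf 1\{z_1>u_j\}$, then $f_x(\mathbf Z)$ would have law $\mu_x$. This replacement changes its value with probability at most $k/n^2=O(1/n)$.

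By the claim, some $\mathbb G_0\in\mathcal R_G$ has sections $f_x$. Apply Lemma 2 to $\mathbb G_0$. Since the resulting $v$ is bounded, (5) gives

$$W^*(\mathbb G_0)\le2\overline W(v,\mu)+O(1/n)+O(\xi^{1/2})=O(\xi^{1/2}).\qquad\square$$

### A.4 Proof of Lemma 4

*One pair of networks.* Fix $(h,\mathbb G)$. Since $h$ is 1-Lipschitz, $|\psi_{i,t}|\le\operatorname{diam}Q$. Reveal the $n$ tuples $(X_{i,t},S_{i,t+1},\mathbf Z_{i,t},\widetilde{\mathbf Z}_{i,t})$ in time order, one trajectory after another, and form the Doob martingale of $\sum_{i,t}\psi_{i,t}$.

Given the tuples up to $(i,t)$, the law of $X_{i,t+k}$ for $k\ge1$ is a mixture of $(k-1)$-step kernels. The function $\phi$ is bounded because $\mathcal X$ is finite. So the conditional mean of $\psi_{i,t+k}$ is within $O(\rho^{k-1})$ of a constant, namely its stationary mean. By the tower property, the same holds just before $(i,t)$ is revealed.

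Revealing $(i,t)$ does not affect the conditional means of earlier terms or of other trajectories. Each martingale increment is therefore $O(1+\sum_{k\ge1}\rho^{k-1})=O(1)$. Azuma's inequality gives, for a constant $c_0>0$,

$$\Pr\big(|\widehat W(h,\mathbb G)-\overline W(h,\mathbb G)|\ge u\big)\le2e^{-c_0nu^2}.\tag{6}$$

*All pairs.* Consider either network class, with depth $L$ and sparsity $\mathsf s$. A unit with zero bias and no incoming weight can be deleted. We may therefore represent every network with hidden widths $\mathsf s$, and hence with $n^{O(1)}$ parameter positions.

Put $\varepsilon=\{n(L+1)\mathsf s^{L+1}\}^{-1}$ and divide $[-1,1]$ into intervals of length $\varepsilon$. Group the networks by the positions of their nonzero parameters and the intervals containing those parameters. The logarithm of the number of groups is

$$O\big(\mathsf s\log(n/\varepsilon)\big)=O(\mathsf s\log^2n)=O(n\xi\log^3n).$$

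Take two networks in one group, and let $C\ge1$ bound the coordinates of points in $\mathcal U$. By induction on $l$, their values in layer $l$ are bounded by $C\mathsf s^l$ and differ by at most $Cl\mathsf s^l\varepsilon$. So their outputs differ by $O(1/n)$ on $\mathcal U$.

Choose one representative from each group of $\mathcal R_D$ and of $\mathcal R_G$. Discriminators are 1-Lipschitz, so passing to representatives changes $\widehat W$ and $\overline W$ by $O(1/n)$. Apply (6) to every pair of representatives with $u=C''\xi^{1/2}\log^{3/2}n$. Since $n\xi\ge1$, the total failure probability is at most $1/n$ for a large constant $C''$. $\square$

### A.5 Proof of Theorem 1

Take $\mathbb G_0$ from Lemma 3(b), and take $h$ from Lemma 3(a) applied to $\widehat{\mathbb G}$. Since $\widehat{\mathbb G}$ minimizes $W_n$,

$$\overline W(h,\widehat{\mathbb G})\le W_n(\widehat{\mathbb G})+e_n\le W_n(\mathbb G_0)+e_n\le W^*(\mathbb G_0)+2e_n.$$

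Lemma 3 gives $W^*(\widehat{\mathbb G})\lesssim\xi^{1/2}+e_n$. Lemmas 1 and 4 complete the proof. $\square$
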